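\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\con}{con}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\title{\bf Optimal Weak-noise Scaling of the Logical Error Rate\\ in Continuous-time Bit-flip Error Correction}
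\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how long a logical qubit can be kept in $n=2r+1$ qubits that flip at rate $\gamma$, when the syndromes of the bit-flip code are monitored diffusively at fixed strength and the only action is unitary feedback. For fixed $n$ and $\gamma\to0$, we prove that the best logical error rate is of order $\gamma^{r+1}\ln^r(1/\gamma)$. The optimum is taken over all encodings, all final recoveries and all feedback Hamiltonians, including many-body ones of unbounded strength. This order is reached by a controller that can only switch on Brownian noise of fixed gain on single qubits. When all syndromes are equally distinguishable, the two bounds have the same constant. For three qubits, with the three parities measured at strength $\Gamma$ and efficiency $\eta$, the optimal rate is asymptotic to $3\gamma^2\ln(1/\gamma)/(8\eta\Gamma)$. If every detector has efficiency below one, the lower bound persists when the controller may also rotate the measured observables. With perfect detectors, such rotations remove the logarithm.
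\end{abstract}

\section{Introduction}

A quantum memory is judged by the rate at which it loses its logical information. In continuous-time quantum error correction (QEC), the syndromes are read through noisy currents, so an error stays undetected for some time, and further errors may join it meanwhile. Since Ahn, Doherty and Landahl \cite{ADL} cast this situation as a feedback problem, many control laws have been proposed and compared numerically, see e.g.\ \cite{Sarovar,Chase,Guatto}.

Cardona, Sarlette and Rouchon \cite{CSR} introduced \emph{noise-assisted} feedback for QEC: the control Hamiltonians are driven by Brownian motions, and the controller only sets the gains. They proved that this stabilizes the code space of the three-qubit bit-flip code exponentially. They also stressed that the relevant criterion is the preservation of the encoded state, and left its analysis open. This raises two questions. How well can noise protect a logical qubit? How much better could one do with an arbitrary coherent actuator?

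The closest answers concern \emph{error tracking}. Van Handel and Mabuchi \cite{vHM} showed that a Wonham filter is optimal when the available actions are instantaneous bit flips, which keep the problem classical. For three qubits, Mohseninia et al.\ \cite{Mohseninia} found that this filter has a logical error rate of order $\gamma^2\ln(1/\gamma)$, by an approximate calculation confirmed by simulation. The logarithm is familiar from the filtering of slow Markov chains \cite{KZ}. These arguments do not constrain coherent feedback, which can superpose syndromes, exploit the measurement backaction and move the code itself. Indeed the quantum-jump model of Paz and Zurek \cite{PZ} has no logarithm, and it can be realized by suitable weak measurements and weak unitaries \cite{OB}. The other performance limits that we know of concern prescribed dissipative decoders \cite{Shtanko} or the stabilization of a known state \cite{OConnor}.

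In this paper we answer both questions for bit-flip codes of any fixed odd length $n=2r+1$, as $\gamma\to0$ with fixed measurement strengths. Put
\begin{equation}\label{eq:Lambda}
L=\ln(1/\gamma),\qquad \Lambda(D)=\frac{n!}{(r!)^2}\,\gamma^{r+1}\Big(\frac{L}{D}\Big)^{r},
\end{equation}
and let $D_-$ and $D_+$ be the smallest and the largest Kullback--Leibler rate between the currents of two different syndromes. We construct a noise-assisted feedback whose logical error rate is at most $(1+o(1))\Lambda(D_-)$. Our main result is that no unitary feedback on the $n$ qubits has a rate below $(1-o(1))\Lambda(D_+)$. In the model of \cite{CSR} with equal parameters on the three channels, $D_-=D_+$, so noise is an asymptotically optimal actuator, including the constant.

Section~\ref{sec:model} describes the model and the admissible strategies. Section~\ref{sec:noise} presents the noise-assisted controller and bounds its logical error rate. Section~\ref{sec:limit} proves the bound on all strategies and examines the role of the detection efficiency.

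\begin{rem}[Conventions]
The length $n$, the measurement parameters and the noise gain are fixed, and $\gamma$ is small enough. Constants $C,c>0$ and the symbols $O(\cdot)$, $o(\cdot)$ may depend on the fixed data and on an auxiliary parameter $\delta$. They never depend on the strategy or on the storage time. A quantity is \emph{negligible} if it is $O(\gamma^c)$ for some $c>0$; it remains so when multiplied by a power of $L$. Besides It\={o} calculus we use the following result once.
\end{rem}

\begin{thm}[\L ojasiewicz inequality, {\cite[Sec.~2.6]{BCR}}]\label{thm:Loj}
Let $g,g'\ge0$ be continuous semialgebraic functions on a compact semialgebraic set, such that $g=0$ implies $g'=0$. Then $g'\le Cg^{\alpha}$ for some $C>0$ and $\alpha\in(0,1]$.
\end{thm}

\section{Continuous-time dynamics of the $n$-qubit bit-flip code}\label{sec:model}

\subsection{Open-loop dynamics}

Let $n=2r+1\ge3$ and $\cH=(\CC^2)^{\otimes n}$, with Pauli operators $X_j,Z_j$ on qubit $j$. The code space is $\cC=\operatorname{span}(\ket{0\cdots0},\ket{1\cdots1})$. For an error pattern $e\in\{0,1\}^n$ we write $|e|$ for its weight, $\bar e$ for its complement and $X_e=\prod_jX_j^{e_j}$.

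The measured operators $S_1,\dots,S_m\neq I$ generate the group of all products of an even number of $Z_j$. They have strengths $\Gamma_l>0$ and efficiencies $\eta_l\in(0,1]$, and we set $\kappa_l=\sqrt{\eta_l\Gamma_l}$. As in \cite{ADL,CSR},
\begin{align*}
d\rho&=\sum_l\big(\Gamma_l\cD_{S_l}(\rho)\,dt+\kappa_l\cM_{S_l}(\rho)\,dW_l\big)+\gamma\sum_j\cD_{X_j}(\rho)\,dt,\\
dY_l&=2\kappa_l\Tr(S_l\rho)\,dt+dW_l,
\end{align*}
where $\cD_A(\rho)=A\rho A^\dagger-\frac12(A^\dagger A\rho+\rho A^\dagger A)$ and $\cM_S(\rho)=S\rho+\rho S-2\Tr(S\rho)\rho$.

The joint eigenspaces of the $S_l$ are the spaces $X_e\cC=X_{\bar e}\cC$. Let $s_l(e)=\pm1$ be the eigenvalues, and let $h(e)=(2\kappa_ls_l(e))_l\in\mathbb{R}^m$ be the mean current. Then $D_-$ and $D_+$ are the minimum and the maximum of
\[
\tfrac12|h(e)-h(e')|^2\qquad\text{over } e'\notin\{e,\bar e\}.
\]
If all $2^{n-1}-1$ nontrivial even products are measured with the same $\eta\Gamma$, then $D_-=D_+=2^{n+1}\eta\Gamma$. For $n=3$ this is the measurement scheme of \cite{CSR}.

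\subsection{Admissible strategies}

We entangle the logical qubit with an isolated reference qubit, in a Bell state $\Phi$. States then live on $\CC^2\otimes\cH$, of dimension $\bar N=2^{n+1}$. The Pauli operators of the reference are $\Sigma_a$, $a=1,2,3$.

We use the linear form of the dynamics \cite{BG}. Under a reference probability $\QQ$, the record $Y$ is a standard Brownian motion. The filtration $\cF_t$ is generated by $Y$ and by independent private randomness of the controller, available at time $0$. A \emph{feedback strategy} for the storage time $T$ consists of
\begin{itemize}
\item an isometric encoding $\CC^2\to\cH$, which maps $\Phi$ to the initial state $\varrho_0$;
\item a progressively measurable process $U_t$ of unitaries on $\cH$, the total control applied up to time $t$;
\item an $\cF_T$-measurable recovery channel $\mathcal{R}$ from $\cH$ to $\CC^2$.
\end{itemize}
No regularity is required of $U_t$. The definition thus covers arbitrary Hamiltonians, instantaneous gates, direct feedback of the currents \cite{WM} and Brownian controls. It does not allow ancillas or additional measurements before time $T$.

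In the frame that rotates with $U_t$, the operators $X_j$ and $S_l$ become $U_t^\dagger X_jU_t$ and $U_t^\dagger S_lU_t$. We keep the same symbols for them. With $\cJ A=\sum_jX_jAX_j$, the unnormalized state satisfies
\begin{equation}\label{eq:lin}
d\varrho=\sum_l\big(\Gamma_l(S_l\varrho S_l-\varrho)\,dt+\kappa_l(S_l\varrho+\varrho S_l)\,dY_l\big)+\gamma(\cJ\varrho-n\varrho)\,dt .
\end{equation}
The propagators of \eqref{eq:lin} are completely positive, act on $\cH$ only, and preserve the trace in conditional mean. The physical law has density $\Tr\varrho_T$ with respect to $\QQ$. The figure of merit is the entanglement fidelity
\[
F(T)=\Exp_\QQ\,\bra\Phi(\mathrm{id}\otimes\mathcal{R})(\varrho_T)\ket\Phi .
\]
An \emph{extended strategy} may also rotate the measured observables. In \eqref{eq:lin} they are then $U_t'^{\dagger}S_lU'_t$, for a second progressively measurable unitary process $U'_t$.

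\section{Error correction via noise-assisted feedback}\label{sec:noise}

\subsection{Controller design}\label{sec:design}

We encode in $\cC$ and use the actuator of \cite{CSR}, namely $U_t=\exp(-i\sum_jX_j\int_0^t\sigma_j\,dB_j)$ with independent Brownian motions $B_j$. The gains take the values $0$ and $\sigma$, where $\sigma>0$ is arbitrary and fixed. Qubit $j$ is \emph{shaken} when $\sigma_j=\sigma$. The gains will not depend on the $B_j$. The final recovery is the ordinary majority vote in the laboratory frame, and does not use the record.

The gains are set by a Viterbi decoder \cite{Viterbi}. \emph{Slot} $i$ is the time interval $(i-1,i]$, and $y_i=Y_i-Y_{i-1}$. Let $\ell=\lceil20(n+2)L/D_-\rceil$. \emph{Block} $b$ consists of the slots $(b-1)\ell<i\le b\ell$. Its first slot is called \emph{active}, and qubits are shaken only in active slots.

For a path $(x_i)$ in $\{0,1\}^n$, a change of coordinate $j$ from $x_{i-1}$ to $x_i$ is a \emph{paid flip} unless $j$ was shaken in slot $i$. The \emph{cost} of the path over an interval of slots is
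\[
\tfrac12\sum_i|y_i-h(x_i)|^2+L'\cdot\#\{\text{paid flips}\},\qquad L'=L+\sqrt L .
\]
A path and its complement have the same cost. At time $b\ell$, $b\ge1$, the controller executes \emph{step} $b$:
\begin{enumerate}
\item Find a path of minimal cost over blocks $b-1$ and $b$, with free endpoints.
\item Of this path and its complement, keep the one that agrees on more slots of block $b-1$ with the path kept at step $b-1$.
\item In the next slot, shake the qubits whose coordinate in the kept path equals $1$ on more than half of block $b$.
\end{enumerate}
To start, the controller simulates an error-free block $0$, in which $y_i-h(0)$ are independent standard Gaussian vectors, and keeps the zero path as step $0$.

\subsection{Closed-loop logical error rate}

\begin{thm}\label{thm:noise}
For any efficiencies $\eta_l\in(0,1]$, the controller of Section~\ref{sec:design} satisfies, uniformly in $T\ge0$,
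\[
1-F(T)\le(1+o(1))\,\Lambda(D_-)\,T+C(\gamma L)^{r+1}.
\]
Without any recovery, the mean overlap of the state at time $T$ with the initial state is at least $1-(1+o(1))\Lambda(D_-)T-C\gamma L$.
\end{thm}

\begin{proof}
\emph{Classical description.} In the laboratory frame, averaging over the $B_j$ replaces $\gamma$ by $\gamma+\sigma_j^2$ on qubit $j$, as in \cite{CSR}. The solution is then $\sum_e\pi_t(e)X_e\varrho_0X_e$, where $\pi_t$ is the unnormalized Wonham filter of the following model. A pattern $e(t)$ starts from $0$. Its coordinate $j$ flips at the points of a Poisson process of rate $\gamma$, called \emph{faults}. While $j$ is shaken, it also flips at the points of an \emph{auxiliary} Poisson process of rate $\sigma^2$. The record is $dY=h(e)\,dt+dW$, and the Poisson processes and $W$ are all independent.

Hence $F(T)=\PP(|e(T)|\le r)$, and the overlap is $\PP(e(T)=0)$. Moreover $y_i=h(e(i))+\xi_i+\epsilon_i$. Here the $\xi_i$ are independent standard Gaussian vectors, and $\epsilon_i$ is bounded and vanishes unless slot $i$ is active or contains a fault. A step is \emph{correct} if the kept path differs from $(e(i))$ on at most $\ell/5$ slots.

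\emph{Suspect qubits.} Block $b\ge1$ \emph{resets} qubit $j$ if it contains no fault of $j$, and the auxiliary process of $j$ has an odd number of points in slot $b\ell+1$. These events are independent and have probability at least $c$. Given $t$, let $b$ be the last block resetting $j$ with $b\ell+1\le t$, or $b=0$ if there is none. Call $j$ \emph{suspect} at $t$ if it has a fault in $(b\ell,t]$. Summing a geometric series over the block of that fault gives
\begin{equation}\label{eq:suspect}
\PP(j\text{ is suspect at }t)\le C\gamma\ell .
\end{equation}
These events are independent for different $j$, and independent of the $\xi_i$ and of the faults after $t$. We will use the following property.
\begin{itemize}
\item[(P)] Suppose that all steps before time $t'\ge t$ are correct, that $j$ is not suspect at $t$, and that $j$ has no fault in $(t,t']$. Then $e_j(t')=0$ and $j$ is not shaken during $(t,t']$.
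\end{itemize}
Indeed, $e_j(i)$ is constant on the slots of the resetting block $b$. So step $b$ shakes $j$ exactly when this constant is $1$, and $e_j(b\ell+1)=0$ in both cases. The later correct steps see $e_j=0$ and do not shake $j$. For $b=0$ we use $e_j(0)=0$.

\emph{A Gaussian estimate.} Condition on the Poisson processes, and consider $p\le2\ell$ consecutive slots containing $k\le r+1$ faults. The true path and the shaken sets on these slots depend on the $\xi_i$. However they belong to a list of at most $C$ candidates that does not depend on the $\xi_i$: a candidate is specified by its initial pattern and by what happens in at most two active slots.

Fix a candidate $e$ and a path $x$ with $k'$ paid flips, and put $\Delta=\frac12\sum_i|h(x_i)-h(e(i))|^2$. If $e$ is the true path and $x$ costs no more than $e$, then
\[
\sum_i\xi_i\cdot\big(h(x_i)-h(e(i))\big)\ge\Delta+L'(k'-k)-C .
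\]
The left side is a centered Gaussian of variance $2\Delta$. For each candidate there are at most $C(np)^{k'}$ such paths $x$. Consider the event that some path with $k'$ paid flips, whose syndrome is wrong on at least $p'$ slots, costs no more than the true path. By the Chernoff and union bounds, its conditional probability is at most
\begin{equation}\label{eq:chernoff}
C(np)^{k'}\exp\big(-\lambda(1-\lambda)D_-p'-\lambda L'(k'-k)\big)\qquad\text{for every }\lambda\in[0,1].
\end{equation}

\emph{The first incorrect step.} The two blocks of a step contain more than $r+1$ faults with probability $O((\gamma\ell)^{r+2})$. Otherwise, apply \eqref{eq:chernoff} with $\lambda=\frac12$ and $p'=\ell/5$, and sum over $k'$. By the choice of $\ell$, the minimizer has a wrong syndrome on more than $\ell/5$ slots with probability $O(\gamma^{r+2})$.

Outside these two events, the minimizer equals $e(i)$ or $\bar e(i)$ on all but $\ell/5$ slots. If only one of the two alternatives occurs and the previous step was correct, item 2 of the design makes the present step correct. So at the first incorrect step, after complementing the minimizer $x$ if needed, there are slots $i$ and $i+p$, $p\le2\ell$, with $x_i=e(i)$, $x_{i+p}=\bar e(i+p)$ and a wrong syndrome in between. Over $(i,i+p]$ the path $x$ costs no more than $e$, since we could substitute $e$ there and complement the rest of $x$. We call this a \emph{crossing}.

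Let $\nu$ be the number of suspects at time $i$. Let $k$ and $k'$ be the numbers of faults and of paid flips of $x$ in $(i,i+p]$. Every coordinate of $x+e$ changes during the crossing, so every qubit has a fault, has a paid flip or is shaken. By (P),
\begin{equation}\label{eq:count}
\nu+k+k'\ge2r+1,\qquad\text{and}\quad k+k'\ge2r+1\ \text{ if }(i,i+p]\text{ has no active slot}.
\end{equation}
Given values of $\nu$ and $k$ have probability at most $C(\gamma\ell)^\nu(n\gamma p)^k$. We multiply this by \eqref{eq:chernoff} with $p'=p-1$ and sum over $p$. This gives the following contributions per starting slot $i$.
\begin{itemize}
\item If $\nu+k\ge r+2$, the contribution is $O(\ell(\gamma\ell)^{r+2})$, without using \eqref{eq:chernoff}.
\item If $\nu+k\le r+1$ and $k'>k$, then $\nu+k'\ge r+1$ by \eqref{eq:count}. With $\lambda=1$ the sum over $k'$ is geometric, and the contribution is $O(\gamma^{r+1}\ell^Ce^{-\sqrt L})=o(\gamma^{r+1})$.
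\end{itemize}
By \eqref{eq:count}, only three values of $(\nu,k,k')$ remain.
\begin{itemize}
\item For $(0,r+1,r+1)$, the choice $\lambda=\frac12$ gives $C\gamma^{r+1}\sum_pp^{2r+2}e^{-D_-p/4}=O(\gamma^{r+1})$.
\item For $(1,r,r)$, the crossing contains an active slot, which holds for at most $p$ out of any $\ell$ consecutive values of $i$. On average over $i$, the choice $\lambda=\frac12$ gives $C\sum_p(p/\ell)(\gamma\ell)\gamma^rp^{2r}e^{-D_-p/4}=O(\gamma^{r+1})$.
\item For $(0,r+1,r)$, equality holds in \eqref{eq:count}, so the faults are on distinct qubits. Fix $\delta\in(0,1)$ and let $w=(1+\delta)L/D_-$. With $\lambda=\delta/4$, the lengths $p>w$ contribute $o(\gamma^{r+1})$. If $p\le w$, then $r+1$ distinct qubits have faults within a time $w$. The expected number of such clusters in the whole of $[0,T]$ is at most $T\frac{n!}{r!}\gamma^{r+1}\frac{w^r}{r!}$.
\end{itemize}
Therefore some step before $T$ is incorrect with probability at most $(1+\delta)^r\Lambda(D_-)T+C\gamma^{r+1}(T+\ell)$. If all these steps are correct, (P) shows that $e(T)$ is supported on the suspects at $T$. Both claims follow from \eqref{eq:suspect}, because $\gamma^{r+1}=o(\Lambda(D_-))$ and $\delta$ is arbitrary.
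\end{proof}

\section{On the best possible protection of quantum information}\label{sec:limit}

\begin{thm}\label{thm:limit}
Consider either
\begin{itemize}
\item[(A)] all feedback strategies, with any efficiencies $\eta_l\in(0,1]$, or
\item[(B)] all extended strategies, with $\eta_l<1$ for every $l$.
\end{itemize}
Then, uniformly over these strategies and over $T\ge L^2$,
\[
F(T)\le\tfrac12+\tfrac12\exp\big(-2(1-o(1))\,\Lambda(D_+)\,(T-L^2)\big).
\]
\end{thm}

Together with Theorem~\ref{thm:noise}, this gives the optimal logical error rate.

\begin{cor}
Let $F^*(T)$ be the supremum of $F(T)$ in case (A) or (B). If $\gamma\to0$ with $T/L^2\to\infty$ and $\gamma^{r+1}L^rT\to0$, then
\[
(1-o(1))\,\Lambda(D_+)\le\frac{1-F^*(T)}{T}\le(1+o(1))\,\Lambda(D_-).
\]
For $n=3$, with $Z_1Z_2$, $Z_1Z_3$, $Z_2Z_3$ measured at strength $\Gamma$ and efficiency $\eta$, both sides are asymptotic to $3\gamma^2\ln(1/\gamma)/(8\eta\Gamma)$.
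\end{cor}

The idea of the proof is as follows. A good strategy must correct any $r$ flips, and this uses all the room in $\cH$. The states reached by at most $k$ flips must then span a space of the smallest possible dimension, and the measurements must almost preserve these nested spaces. So the weight of an error cannot be lowered until the record has produced a likelihood ratio of about $1/\gamma$ in its favor. This takes a time $L/D_+$, during which flips accumulate freely.

\subsection{Measuring the loss of information}

For a vector $\psi$, not necessarily normalized, let $s_1\ge s_2$ be its Schmidt coefficients with respect to the reference. Put $\con(\psi)=2s_1s_2$ and $u(\psi)=(s_1-s_2)^2=|\psi|^2-\con(\psi)$. For an operator $A\ge0$ put
\[
u(A)=\sup\Big\{\sum_iu(\psi_i):\ \sum_i\psi_i\psi_i^\dagger=A\Big\},\qquad\con(A)=\Tr A-u(A).
\]
Thus $\con$ is the concurrence \cite{Wootters}. If $\Sigma=\sum_a\omega_a\Sigma_a$ with $\omega$ a real unit vector, then $|\bra\psi\Sigma\ket\psi|\le s_1^2-s_2^2$, hence
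\begin{equation}\label{eq:bloch}
\bra\psi\Sigma\ket\psi^2\le2|\psi|^2u(\psi).
\end{equation}
Let $\bar c(T)\le1$ be the supremum of $\Exp_\QQ\con(\varrho_T)$ over the class of strategies considered. Item (iv) below adapts the factorization law of Konrad et al.\ \cite{Konrad}.

\begin{lem}\label{lem:u}
\begin{itemize}
\item[(i)] The function $u$ is homogeneous, superadditive (hence concave and monotone) and lower semicontinuous.
\item[(ii)] $u(A)=0$ if and only if $\bra\alpha\Sigma_a\ket\beta=0$ for all $a$ and all $\alpha,\beta$ in the range of $A$.
\item[(iii)] $u(A+B)\le2u(A)+4\Tr B$.
\item[(iv)] Let $\cK$ be the propagator of \eqref{eq:lin} from $s$ to $t$, for any $\gamma\ge0$, and let $A\ge0$ be $\cF_s$-measurable. Then $\Exp_\QQ[\con(\cK A)|\cF_s]\le\bar c(t-s)\con(A)$ and $\Exp_\QQ[u(\cK A)|\cF_s]\ge u(A)$.
\item[(v)] $F(T)\le\frac12+\frac12\bar c(\tau)^{\lfloor T/\tau\rfloor}$ for every $\tau>0$.
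\end{itemize}
\end{lem}

\begin{proof}
(i) Homogeneity and superadditivity are immediate. The decompositions of $A$ are the families $A^{1/2}v_i$ with $\sum_iv_iv_i^\dagger=I$, so $u$ is a supremum of continuous functions.

(ii) A multiple of each vector of the range occurs in some decomposition. Also $u(\psi)=0$ exactly when all $\bra\psi\Sigma_a\ket\psi$ vanish. Polarization concludes.

(iii) Let $(\psi_i)$ decompose $A+B$. Write $\psi_i=\alpha_i+\beta_i$ with $\alpha_i=A(A+B)^{-1}\psi_i$ and $\beta_i=B(A+B)^{-1}\psi_i$, the inverse being taken on the range. Then $\sum\alpha_i\alpha_i^\dagger\le A$ and $\sum\beta_i\beta_i^\dagger\le B$. The function $s_1-s_2$ is $\sqrt2$-Lipschitz, so $u(\psi_i)\le2u(\alpha_i)+4|\beta_i|^2$.

(iv) Conditionally on $\cF_s$, the future control is again a strategy of the same class. Any vector can be written $\psi=(M\otimes I)\phi$, with $\phi$ a maximally entangled unit vector and $|\det M|=\con(\psi)$. Conjugation by $M$ commutes with $\cK$, and $M$ multiplies the concurrence of every vector by $|\det M|$. Hence $\con(\cK(\psi\psi^\dagger))\le\con(\psi)\con(\cK(\phi\phi^\dagger))$. Take expectations, sum over a decomposition of $A$ and optimize. The second inequality follows from $\bar c\le1$ and the preservation of the mean trace.

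(v) By the same argument $\mathcal{R}$ does not increase $\con$. For two qubits, $|\langle\Phi|\psi\rangle|^2\le\frac12(s_1+s_2)^2=\frac12(|\psi|^2+\con(\psi))$. So $F(T)\le\frac12+\frac12\Exp_\QQ\con(\varrho_T)$, and we iterate (iv).
\end{proof}

From now on we fix $\delta\in(0,\frac12)$ and set
\[
\tau=L^2,\qquad w=(1-2\delta)L/D_+,\qquad\theta=\gamma^{\delta/4},\qquad K=\theta^{-1/(2r+2)} .
\]
By (v), and since $\delta$ is arbitrary, Theorem~\ref{thm:limit} follows if every strategy satisfies
\begin{equation}\label{eq:goal}
\Exp_\QQ u(\varrho_\tau)\ge2\big((1-2\delta)^r-o(1)\big)\Lambda(D_+)\,\tau .
\end{equation}
To prove \eqref{eq:goal} we may assume that
\begin{equation}\label{eq:assume}
\Exp_\QQ u(\varrho_\tau)\le2\Lambda(D_+)\tau\le C\gamma^{r+1}L^{r+2}.
\end{equation}

\subsection{Structure of exact codes}

Let $\cG=\mathrm{id}+\cJ$ and $N_k=\sum_{i\le k}\binom ni$. For a unit vector $\psi$, the range of $\cG^k(\psi\psi^\dagger)$ is $\cV_k=\operatorname{span}\{X_e\psi:|e|\le k\}$. Let $P_k$ be the projector on $\cV_k$, with $P_{-1}=0$. We call $\psi$ \emph{exact} if $u(\cG^r(\psi\psi^\dagger))=0$. By Lemma~\ref{lem:u}(ii), this is the Knill--Laflamme condition \cite{KL} for $r$ flips.

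\begin{lem}\label{lem:exact}
Let $\psi$ be exact and $0\le k\le r$.
\begin{itemize}
\item[(i)] The $2^n$ vectors $X_e\psi$ are orthonormal. In particular $P_k$ has rank $N_k$, $\cG^k(\psi\psi^\dagger)\ge P_k$, and $\cJ(I-P_k)\ge(n-k)(P_k-P_{k-1})$.
\item[(ii)] A vector orthogonal to the three spaces $\Sigma_a\cV_r$ belongs to $\cV_r$.
\item[(iii)] If $\xi\ne0$ is orthogonal to $\cV_k$, then $X_e\xi\notin\cV_r$ for some $e$ with $|e|\le r-k$.
\item[(iv)] For every $\varphi\ge0$, $\ \sup_{M>0}u(MP_r+\cJ\varphi)\ge2(r+1)\Tr((P_r-P_{r-1})\varphi)$.
\end{itemize}
\end{lem}

\begin{proof}
(i) Write $\psi=\sum_x\psi_x\otimes\ket x$ in the joint eigenbasis of the $X_j$, with $x\in\{\pm1\}^n$. The vector $b_x=(\bra{\psi_x}\Sigma_a\ket{\psi_x})_a\in\mathbb{R}^3$ has length $|\psi_x|^2$. Exactness says that $\sum_xb_x\prod_jx_j^{e_j}=0$ whenever $|e|\le2r=n-1$. By Fourier inversion, $b_x=2^{-n}x_1\cdots x_n\,\omega$ for a fixed vector $\omega$. Thus $|\omega|=1$ and $|\psi_x|^2=2^{-n}$, which gives orthonormality. It also gives $X_1\cdots X_n\psi=\Sigma\psi$ with $\Sigma=\sum_a\omega_a\Sigma_a$. The last inequality holds because a pattern of weight $k$ has $n-k$ neighbors of weight $k+1$.

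(ii) The spaces $\cV_r$ and $\Sigma_a\cV_r$ are mutually orthogonal by Lemma~\ref{lem:u}(ii). Each has dimension $2^{n-1}=\bar N/4$.

(iii) If $\xi\notin\cV_r$, take $e=0$. Otherwise $\xi$ has a nonzero component on some $X_{e'}\psi$ with $k<|e'|\le r$. Take $e$ of weight $r-k$ with support disjoint from that of $e'$.

(iv) Given a vector $\beta$ with $P_r\Sigma\beta\ne0$, let $\alpha=P_r\Sigma\beta/|P_r\Sigma\beta|$, so that $\bra\alpha\Sigma\ket\alpha=0$. Decompose $M\alpha\alpha^\dagger+\beta\beta^\dagger$ with the two vectors $(\sqrt M\alpha\pm\beta)/\sqrt2$. By \eqref{eq:bloch},
\[
\lim_{M\to\infty}u(MP_r+\beta\beta^\dagger)\ge2|P_r\Sigma\beta|^2 .
\]
Summing over a decomposition of $\cJ\varphi$ gives the lower bound $2\Tr(\cJ(\Sigma P_r\Sigma)\varphi)$. Since $\Sigma X_e\psi=X_{\bar e}\psi$, the operator $\Sigma P_r\Sigma$ projects on the span of the $X_e\psi$ with $|e|>r$. Hence $\cJ(\Sigma P_r\Sigma)\ge(r+1)(P_r-P_{r-1})$.
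\end{proof}

\subsection{Expansion in the number of flips}

Let $\cK_{s,t}$ be the propagator of \eqref{eq:lin} without its last term, the controls being the same functions of the record. Then
\[
\varrho_t=e^{-n\gamma t}\sum_{k\ge0}\gamma^k\varrho^{(k)}_t,\qquad\varrho^{(0)}_t=\cK_{0,t}\varrho_0,\qquad\varrho^{(k)}_t=\int_0^t\cK_{s,t}\cJ\varrho_s^{(k-1)}\,ds .
\]
Let $z=\Tr\varrho^{(0)}$. The probability $\PP_0=z_\tau\QQ$ is the law of the record when no flip occurs. Put
\[
a_k=z^{-1}\big(\varrho^{(0)}+\dots+\varrho^{(k)}\big),\qquad a_{-1}=0 .
\]
Lemma~\ref{lem:u}(i),(iv) and \eqref{eq:assume} give, for $t\le\tau$,
\begin{equation}\label{eq:usmall}
\Exp_0u(a_r(t))\le\Exp_\QQ u(z_\tau a_r(\tau))\le e^{n\gamma\tau}\gamma^{-r}\Exp_\QQ u(\varrho_\tau)\le C\gamma L^{r+2}.
\end{equation}
Moreover $\varrho_\tau\ge e^{-n\gamma\tau}\gamma^{r+1}\int_0^\tau\cK_{s,\tau}\big(z_sa_r(s)/(\gamma\tau)+\cJ\varrho^{(r)}_s\big)\,ds$. By Jensen's inequality and Lemma~\ref{lem:u}(iv),
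\begin{equation}\label{eq:rate}
\Exp_\QQ u(\varrho_\tau)\ge e^{-n\gamma\tau}\gamma^{r+1}\int_0^\tau\Exp_0\,u\Big(\frac{a_r(s)}{\gamma\tau}+\frac{\cJ\varrho^{(r)}_s}{z_s}\Big)\,ds .
\end{equation}

Let $\bar s_l=\Tr(S_la_0)$ and $\tilde S_l=S_l-\bar s_l$. Under $\PP_0$, the increments $dW_l=dY_l-2\kappa_l\bar s_l\,dt$ define a Brownian motion. By It\={o}'s formula, $a_k$ solves
\begin{equation}\label{eq:a}
da=\sum_l\big(\Gamma_l(S_laS_l-a)\,dt+\kappa_l(\tilde S_la+a\tilde S_l)\,dW_l\big)+g\,dt
\end{equation}
with source $g=\cJ a_{k-1}$.

We also isolate recent flips. For $s\in[w,\tau]$ and $t\in[s-w,s]$, let $\varphi_0=a_0$, and for $k\ge1$ let $\varphi_k$ solve \eqref{eq:a} with source $\cJ\varphi_{k-1}$ and $\varphi_k(s-w)=0$. The dependence on $s$ is left implicit. Then
\begin{equation}\label{eq:phi}
0\le\varphi_k\le\varrho^{(k)}/z\le a_k,\qquad\Exp_0\Tr\varphi_k\le(nw)^k/k! .
\end{equation}
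Define the weights $f=\sum_{k\le r}\tau^{-k}\Tr\varphi_k$ and $\bar f=\sum_{k\le r}\tau^{-k}\Tr\varrho^{(k)}/z\ge f$, and
\[
J_k=\sum_l(1-\eta_l)\Gamma_lS_la_kS_l+\cJ a_{k-1},\qquad\Xi=\sum_{k\le r}\Tr\big((\gamma+a_k)^{-1}J_k\big).
\]
A time is \emph{regular} if $\Xi\le K$ and $u(a_r)\le\theta^2$. The next lemma shows that irregular times are rare. Its log-determinant argument is modeled on a device from least squares theory \cite{LaiWei}.

\begin{lem}\label{lem:rare}
There is a function $\beta\ge0$ with $\int_0^\tau\beta(t)\,dt$ negligible such that, for all $s\in[w,\tau]$ and $t\in[s-w,s]$,
\[
\Exp_0f_t\le C,\qquad\Exp_0\big[f_t\,;\ t\text{ is not regular, or }f_t>\gamma^{\delta-1}\big]\le\beta(t).
\]
\end{lem}

\begin{proof}
Both weights start from $1$ and are traces of positive solutions $a$ of \eqref{eq:a}. So each satisfies an equation $df=f(\mu\,dt+v\cdot dW)$, with $0\le\mu\le n/\tau$ and $v_l=2\kappa_l(\Tr(S_la)/\Tr a-\bar s_l)$. The vector $v$ is a difference of two points in the convex hull of the $h(e)$, hence $|v|^2\le2D_+$. It follows that $\Exp_0f_t\le e^n$ and $\Exp_0f_t^{1+\delta}\le Ce^{\delta(1+\delta)D_+w}$. Therefore
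\[
\Exp_0[f_t;f_t>\gamma^{\delta-1}]\le C\gamma^{\delta(1-\delta)-\delta(1+\delta)(1-2\delta)}=C\gamma^{2\delta^3}.
\]
By \eqref{eq:usmall} and Markov's inequality,
\[
\Exp_0[f_t;\ f_t\le\gamma^{\delta-1},\ u(a_r(t))>\theta^2]\le C\gamma^{\delta/2}L^{r+2}.
\]
It remains to show that $\int_0^\tau\Exp_0[\bar f_t;\Xi_t>K]\,dt$ is negligible.

Consider $V=\sum_{k\le r}\ln\det(I+a_k/\gamma)\ge0$. With $b=a_k/\gamma$ and $R=(I+b)^{-1}$, the differential of the $k$th term is $\Tr(R\,db)-\frac12\Tr(R\,db\,R\,db)$. Since $Rb=I-R$, the coefficients of $dW$ are bounded. Since $bRb=b-I+R$, the second-order term is $-\sum_l\kappa_l^2\Tr(RS_lbS_l)\,dt+O(1)\,dt$. Thus
\[
dV=(\Xi+O(1))\,dt+O(1)\cdot dW .
\]
Let $\mathcal{E}_t$ be the stochastic exponential of $\int v\cdot dW$, for the $v$ associated with $\bar f$. Then $\bar f\le e^n\mathcal{E}$. Under $\PP_1=\mathcal{E}_\tau\PP_0$ the process $W$ has bounded drift, and $\Exp_1\ln\bar f_\tau\le n+D_+\tau$. As $V\le C(L+\ln(\tau^r\bar f))$, we get $\Exp_1\int_0^\tau\Xi\,dt\le C\tau$. Hence $\int_0^\tau\Exp_0[\bar f_t;\Xi_t>K]\,dt\le C\tau/K$, which is negligible.
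\end{proof}

At regular times the $a_k$ reveal an almost exact code. Let $\psi$ be a top unit eigenvector of $a_0$, and let $\Pi_k$ project on the top $N_k$ eigenvectors of $a_k$. As smooth substitutes for $I-\Pi_k$ we use
\[
R_k=\theta(\theta+a_k)^{-1},\qquad Q_k=R_k-(\Tr R_k-\bar N+N_k)\,I,\qquad Q_{-1}=I .
\]
The scalar correction in $Q_k$ will give a favorable sign to the unbounded part of its drift.

\begin{lem}\label{lem:regular}
At every regular time the following hold for $0\le k\le r$, with deterministic $o(1)$ terms.
\begin{itemize}
\item[(i)] The top $N_k$ eigenvalues of $a_k$ are at least $\theta^{1/2}$, and the others are at most $\theta^{3/2}$. Moreover $\Tr((I-\Pi_k)\cG^k(\psi\psi^\dagger))\le\theta$.
\item[(ii)] $\cJ Q_k\ge(n-k)(Q_{k-1}-R_k)-o(1)I$.
\item[(iii)] For every $\varphi\ge0$ with $\Tr\varphi\le\tau^r\gamma^{\delta-1}$,
\[
u\big(a_r/(\gamma\tau)+\cJ\varphi\big)\ge2(r+1)\Tr((Q_{r-1}-R_r)\varphi)-o(1)\Tr\varphi .
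\]
\end{itemize}
\end{lem}

\begin{proof}
The statements are invariant under unitaries on $\cH$, so we may take the $X_j$ in their standard form. It suffices to show that every sequence of regular configurations with $\gamma\to0$ has a subsequence along which they hold. Constants in this proof may depend on the subsequence.

From $\Xi\le K$ we get $\cJ a_{k-1}\le K(\gamma+a_k)$. Since $a_{k-1}\le a_k$, this gives $\cG(\gamma+a_{k-1})\le2K(\gamma+a_k)$, and so
\begin{equation}\label{eq:chain}
\cG^{k-i}(a_i)\le(2K)^r(\gamma+a_k),\qquad0\le i\le k\le r .
\end{equation}
By Lemma~\ref{lem:u}(iii), $u(\gamma+a_r)\le C\theta^2$. As $a_0\ge\psi\psi^\dagger/\bar N$, we obtain $u(\cG^r(\psi\psi^\dagger))\le CK^r\theta^2\to0$. Along a subsequence $\psi$ converges, and its limit is exact by lower semicontinuity. Let $\cV_k$ and $P_k$ refer to this limit. By Lemma~\ref{lem:exact}(i) and \eqref{eq:chain}, the $N_k$th eigenvalue of $a_k$ is at least $cK^{-r}-\gamma$. This exceeds $K^{-r-1}=\theta^{1/2}$.

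Let $\mu$ be the next eigenvalue. The span of the top $N_k+1$ eigenvectors contains a unit vector $\xi$ orthogonal to $\cV_k$, and $a_k\ge\mu\,\xi\xi^\dagger$. By \eqref{eq:chain},
\[
\min(\mu,1)\;u\big(\cG^r(\psi\psi^\dagger)+\cG^{r-k}(\xi\xi^\dagger)\big)\le CK^r\theta^2 .
\]
Pass to a subsequence on which $\xi$ converges. At the limit, $u$ is positive by Lemma~\ref{lem:u}(ii) and Lemma~\ref{lem:exact}(ii),(iii). Hence $\mu\le CK^r\theta^2\le\theta^{3/2}$. Using \eqref{eq:chain} again, $\Tr((I-\Pi_k)\cG^k(\psi\psi^\dagger))\le CK^r\theta^{3/2}\le\theta$. This proves (i).

Since $\Pi_k$ and $P_k$ have the same rank, (i) implies $\Pi_k\to P_k$. It also implies that $R_k$ and $Q_k$ tend to $I-P_k$. Thus (ii) follows from Lemma~\ref{lem:exact}(i).

For (iii), divide by $\Tr\varphi$ and pass to a subsequence on which $\varphi/\Tr\varphi$ converges. We have $a_r/(\gamma\tau\Tr\varphi)\ge\theta^{1/2}\gamma^{-\delta}\tau^{-r-1}\Pi_r$, which eventually exceeds $M\Pi_r$ for any fixed $M$. Lower semicontinuity and Lemma~\ref{lem:exact}(iv) conclude.
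\end{proof}

\subsection{The measurements almost preserve the error weight}

Fix $k$ and write $R=R_k$, $R'=I-R$, $b=a_k/\theta$ and $\Delta_l=R\tilde S_lR'$. We insert \eqref{eq:a} in $dR=-R\,db\,R+R\,db\,R\,db\,R$, and use $Rb=R'$ and $bRb=b-R'$. This gives
\begin{multline}\label{eq:dR}
dR=-G\,dt-\sum_l\kappa_l(\Delta_l+\Delta_l^\dagger)\,dW_l+\sum_l\Gamma_lRR'\,dt\\
+\sum_l\kappa_l^2\Big(\Delta_l\tilde S_lR'+R'\tilde S_l\Delta_l^\dagger+\Delta_l^\dagger\tilde S_lR'-\Delta_l\tilde S_lR-\bar s_l(\Delta_l+\Delta_l^\dagger)-\bar s_l^{\,2}RR'\Big)dt,
\end{multline}
where $G=RJ_kR/\theta\ge0$. Apart from $G$, all coefficients are $O(q_k)$, where
\[
q_k=\|RR'\|+\max_l\|RS_lR'\| .
\]
Also $\|[S_l,R]\|\le2q_k$. At regular times, Lemma~\ref{lem:regular}(i) shows that $\|RR'\|$ and $\|R'-\Pi_k\|$ are at most $\theta^{1/2}$.

The next lemma is the only place where hypothesis (A) or (B) is used.

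\begin{lem}\label{lem:commute}
Let $\zeta(s)=\sum_{k\le r}\int_{s-w}^s\Exp_0[f_t\,q_k(t)]\,dt$. Then $\int_w^\tau\zeta(s)\,ds$ is negligible.
\end{lem}

\begin{proof}
The $q_k$ are bounded, so irregular times contribute a negligible amount by Lemma~\ref{lem:rare}.

\emph{Case (B).} At a regular time, $\Xi\le K$ and $\eta_l<1$ give $S_lbS_l\le CK(I+b)$. Moreover $R'^2=bRR'\le\theta^{1/2}b$. Hence
\[
\|RS_lR'\|^2\le\theta^{1/2}\|RS_lbS_lR\|\le C\theta^{1/2}K\le C\theta^{1/4},
\]
and $q_k$ is negligible.

\emph{Case (A).} We first show that the measurements reveal almost nothing about the reference. Take $k=r$ and $q=\|RR'\|$. In the trace of \eqref{eq:dR},
\[
\Tr(\Delta_l^\dagger\tilde S_lR'-\Delta_l\tilde S_lR)=\Tr(R'^2\tilde S_lR\tilde S_l-R^2\tilde S_lR'\tilde S_l)=O(q),
\]
because $R^2=R-RR'$ and $R'^2=R'-RR'$. By cyclicity, every other term except $G$ contains the factor $RR'$. So $d\Tr R=(-\Tr G+O(q))\,dt+O(q)\cdot dW$.

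Let $\chi=\sum_a\Tr\big((R'\Sigma_aR')^2\big)$. The coefficient of $dW_l$ in $d(R'\Sigma_aR')$ is $\kappa_lE_{la}$, where
\[
E_{la}=(\Delta_l+\Delta_l^\dagger)\Sigma_aR'+R'\Sigma_a(\Delta_l+\Delta_l^\dagger),
\]
and its drift has norm at most $C+2\Tr G$. Hence the drift of $\chi$ is at least $\sum_{l,a}\kappa_l^2\Tr E_{la}^2-C\sqrt\chi-C_1\Tr G$ for a constant $C_1$. The bounded process
\[
\Psi=\chi-C_1(\Tr R-\bar N+N_r)
\]
therefore has drift at least $\sum_{l,a}\kappa_l^2\Tr E_{la}^2-C(\sqrt\chi+q)$, and diffusion coefficient $O(\sqrt\chi+q)$.

At a regular time $a_r\ge\theta^{1/2}\Pi_r$ and $u(a_r)\le\theta^2$, so \eqref{eq:bloch} gives $\|\Pi_r\Sigma_a\Pi_r\|^2\le2\theta^{3/2}$. Thus $\sqrt\chi$, $q$ and $|\Psi|$ are $O(\theta^{1/2})$, and
\[
\Pi_rE_{la}\Pi_r=2\Pi_rS_l\Sigma_a\Pi_r+O(\theta^{1/2}).
\]
It\={o}'s formula for $f\Psi$ and Lemma~\ref{lem:rare} now give
\begin{equation}\label{eq:leak}
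\sum_{l,a}\int_{s-w}^s\Exp_0\big[f\,\|\Pi_rS_l\Sigma_a\Pi_r\|^2\big]dt\le C\Big(\tau\theta^{1/2}+\beta(s-w)+\beta(s)+\int_0^\tau\beta\Big).
\end{equation}

Next we use that in case (A) a single unitary brings both the $X_j$ and the $S_l$ to their standard form. On the compact set of all unit vectors $\psi$ and all projectors $\Pi_0,\dots,\Pi_r$ of ranks $N_0,\dots,N_r$, consider
\[
g=\sum_k\Tr\big((I-\Pi_k)\cG^k(\psi\psi^\dagger)\big)+\sum_a\|\Pi_r\Sigma_a\Pi_r\|^2+\sum_{l,a}\|\Pi_rS_l\Sigma_a\Pi_r\|^2 .
\]
Suppose $g=0$. Then $\psi$ is exact, $\Pi_k=P_k$, and $S_l\cV_r\subset\cV_r$ by Lemma~\ref{lem:exact}(ii). Let $\xi=S_l\psi-\bra\psi S_l\ket\psi\,\psi$, which is orthogonal to $\cV_0$. Since $X_eS_l=\pm S_lX_e$, we have $X_e\xi\in\cV_r$ for all $|e|\le r$. Lemma~\ref{lem:exact}(iii) gives $\xi=0$. So every $X_e\psi$ is an eigenvector of $S_l$, and $[S_l,\Pi_k]=0$.

By Theorem~\ref{thm:Loj}, $\|[S_l,\Pi_k]\|\le Cg^\alpha$ on the whole compact set. At regular times this gives $q_k\le C(g^\alpha+\theta^{1/2})$, and the first two sums in $g$ are $O(\theta)$. The right side of \eqref{eq:leak} has a negligible integral over $s$. H\"older's inequality for the measure $f\,d\PP_0\,dt\,ds$, whose mass is at most $C\tau^2$, concludes.
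\end{proof}

\subsection{Accumulation of undetected flips}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
We prove \eqref{eq:goal}. Fix $s\in[w,\tau]$. For $t\in[s-w,s]$ put
\[
p_k(t)=\Exp_0\Tr\big(Q_{k-1}(t)\varphi_k(t)\big),\qquad p_0=1 .
\]
This measures the part of $k$ recent flips that still has weight $k$. Below, $\epsilon(s)$ denotes any nonnegative function whose integral over $[w,\tau]$ is negligible.

By \eqref{eq:dR}, $dQ_k=\big((\Tr G)I-G\big)dt+O(q_k)\,dt+O(q_k)\cdot dW$, and $(\Tr G)I-G\ge0$. Also $\|S_lQ_kS_l-Q_k\|\le2q_k$. Apply It\={o}'s product formula, with \eqref{eq:a} for $\varphi_{k+1}$. The stochastic integrals have integrands $O(\Tr\varphi_{k+1})$, so they have mean zero. For $k<r$ we obtain
\[
p_{k+1}(t)\ge\int_{s-w}^t\Exp_0\big[\Tr((\cJ Q_k)\varphi_k)-Cq_k\Tr\varphi_{k+1}\big]\,dt' .
\]
We have $\Tr\varphi_i\le\tau^rf$ for all $i\le r$. So Lemma~\ref{lem:commute} controls the second term, and Lemma~\ref{lem:rare} controls the first at irregular times. At regular times we use Lemma~\ref{lem:regular}(ii). By \eqref{eq:phi}, $\Tr(R_k\varphi_k)\le\Tr(R_ka_k)\le\bar N\theta$, and the $o(1)$ term contributes $o(w^{k+1})$. Thus
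\[
p_{k+1}(t)\ge(n-k)\int_{s-w}^tp_k(t')\,dt'-o(w^{k+1})-\epsilon(s).
\]
By induction $p_k(t)\ge\binom nk(t-s+w)^k-o(w^k)-\epsilon(s)$ for $k\le r$.

Now apply Lemma~\ref{lem:regular}(iii) to $\varphi_r(s)\le\varrho^{(r)}_s/z_s$, on the event that $s$ is regular and $f_s\le\gamma^{\delta-1}$. On the complement use $u\ge0$ and Lemma~\ref{lem:rare}. The integrand of \eqref{eq:rate} is then at least
\[
2(r+1)p_r(s)-o(w^r)-\epsilon(s)\ \ge\ 2(r+1)\binom nrw^r-o(w^r)-\epsilon(s).
\]
We integrate over $s\in[w,\tau]$. Since $w=o(\tau)$ and $(r+1)\binom nr=n!/(r!)^2$, this gives \eqref{eq:goal}.
\end{proof}

\subsection{Perfect detectors with rotated observables}

The condition on the efficiencies in case (B) cannot be dropped. The following construction is a diffusive version of the idea behind \cite{PZ,OB}.

\begin{thm}\label{thm:perfect}
If $\eta_l=1$ for every $l$, there is an extended strategy with $1-F(T)\le C\gamma^{r+1}T$ for all $T\ge0$.
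\end{thm}

\begin{proof}
List the $2^{n-1}$ patterns of weight at most $r$ as $e^0=0,e^1,\dots$, by nondecreasing weight. Identify $\cH$ with $\cC\otimes\CC^{2^{n-1}}$ through $X_{e^i}\phi\mapsto\phi\otimes\ket i$. List the group generated by the $S_l$ as $g_0=I,g_1,\dots$, by nondecreasing word length in the $S_l$. Define $S'_l\ket i=\ket{i_l}$, where $g_{i_l}=S_lg_i$. Both $(S_l)$ and $(I\otimes S_l')$ generate two copies of the regular representation of this group. They are therefore unitarily equivalent, and an extended strategy may measure the $S'_l$.

Put $A_l=2\sum_{i:\,i_l<i}\ket{i_l}\bra i$. Then $A_l=S'_l-iH_l$ with $H_l$ Hermitian, and $A_l^2=0$ gives $S'_lH_l+H_lS'_l=0$. Encode in $\cC$ and feed the currents back through
\[
dU=-\sum_l\big(i\sqrt{\Gamma_l}\,H_l\,dY_l+\tfrac12\Gamma_lH_l^2\,dt\big)U .
\]
By It\={o}'s formula, as in \cite{WM}, the mean state in the laboratory frame has generator $\sum_l\Gamma_l\cD_{A_l}+\gamma\sum_j\cD_{X_j}$. It is thus a mixture of the $X_e\varrho_0X_e$, with $e$ following a Markov chain. Besides the faults, this chain jumps from $e^i$ to $e^{i_l}$ at rate $4\Gamma_l$ whenever $i_l<i$.

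These jumps never increase the weight, and every $i\ne0$ admits one. So from any pattern of weight at most $r$, the chain returns to $0$ before the next fault with probability $1-O(\gamma)$. Reaching weight $r+1$ requires $r+1$ faults without such a return. Before time $T$ this has probability at most $n\gamma T(C\gamma)^r$. A final majority vote concludes.
\end{proof}

\section{Conclusion}

For bit-flip codes of fixed length $2r+1$, monitored at fixed strength, the optimal logical error rate under unitary feedback is of order $\gamma^{r+1}\ln^r(1/\gamma)$ as $\gamma\to0$. The noise-assisted actuator of \cite{CSR} reaches this order. It also reaches the optimal constant when the syndromes are equally distinguishable. The logarithm disappears with perfect detectors and freely chosen observables, whereas it survives with perfect detectors alone, and with freely chosen observables if all detectors are imperfect.

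Several questions remain. When $D_-<D_+$, our constants differ by the factor $(D_+/D_-)^r$. Our switching rule differs from the hysteresis law of \cite{CSR}, for which we prove only the universal lower bound. The estimates are not uniform in $n$, so they do not establish a threshold. Finally, the lower bound uses that the correctable errors fill the whole Hilbert space. For codes with unused syndromes, many-body feedback may be able to do better.

\end{document}
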